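# Out-of-distribution Generalization with Two Random Causal Invariant Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

The best predictor based on the causal feature is minimax optimal across domains. Wang, Yi, Chen and Zhu showed that it can be learned from one domain by enforcing invariance to a *causal essential set* of transformations. Such a set is uncountable as soon as the non-causal features vary continuously, whereas their algorithm, RICE, uses a handful of transformations. We prove that two suffice. Take any pipeline of one-parameter transformation groups that preserve a common probability measure, and draw its magnitudes twice. Almost surely, every measurable function invariant to the two draws is invariant to the whole pipeline. This remains true when the draws are composed with arbitrary measure-preserving bijections. No assumption is made on the dimension, on smoothness, or on the group that the pipeline generates. One draw is not enough, and without an invariant probability measure no finite number need be enough. A quantitative version gives RICE a finite-sample out-of-distribution guarantee whose exponent depends only on the depth of the pipeline. Finally, randomly perturbed source-to-source translators identify the causal feature from four training domains, but can fail with three.

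## 1 Introduction

A model trained in one environment often relies on correlations that disappear in another. Causal approaches to out-of-distribution (OOD) generalization therefore seek predictors that use only the causal feature of the input [1, 15]. Recovering this feature from variation between domains is difficult. Even in linear models, invariant risk minimization can require more domains than there are spurious dimensions [16].

Wang et al. [21] proposed to use *causal invariant transformations* (CITs), which alter an input and keep its causal feature. They call a set of CITs *causal essential* if its finite compositions connect any two inputs with the same causal feature. They proved that risk minimization under invariance to such a set is minimax optimal. Their algorithm RICE stores one transformed copy of the data per CIT and penalizes disagreement between the copies.

This theory does not cover the algorithm as it is run. A countable set of maps has countable orbits. Hence, if a color or a background varies continuously, every causal essential set is uncountable. Nevertheless, RICE performs well with very few CITs, including translators between training domains learned by CycleGAN [24]. Can a fixed small number of transformations remove arbitrarily many spurious dimensions from an unrestricted nonlinear predictor?

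In this paper, we show that they can, and that the number is two. We study pipelines that compose finitely many one-parameter groups of CITs with random magnitudes. The structural assumption is that these CITs preserve some reference probability measure. The learner need not know that measure, and the training distribution need not be invariant. Our results are as follows.

1. **Identification.** Two draws almost surely have the same invariant measurable functions as the entire pipeline (Theorem 1). They therefore yield the minimax predictor from one domain (Corollary 1).
2. **Stability.** Approximate invariance to the two draws implies approximate invariance, on average, to the entire pipeline (Theorem 2). This gives a finite-sample OOD bound for RICE (Theorem 4).
3. **Translators.** With one randomly perturbed translator per pair of domains, four domains suffice and three do not (Theorem 3).
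4. **Sharpness.** The number two cannot be lowered, and the invariant measure cannot be dispensed with (Proposition 2).

The difficulty is that the predictor is chosen after the transformations are drawn, from an infinite-dimensional space. Dimension counts and union bounds are unavailable. Instead, we regard the predictor as a function of two random magnitudes and take its Fourier transform *in the magnitudes*. Invariance then produces a random planar triangle whose three vertices have the same distribution. An elementary identity forces this triangle to be a point.

## 2 Related Work

**Invariant Causal Mechanism.** The structural model, CITs, causal essential sets and RICE are due to Wang et al. [21]. So is the minimax argument that we reuse in Corollary 1, which extends [15]. Von Kügelgen et al. [20] identify nonlinear content from augmented views using smooth encoders. Their style changes have a conditional density, so each input has a continuum of views. Here each input has two, produced by the same two maps. Bai et al. [3] obtain robustness from finitely many counterfactual pairs in linear models, with a number of pairs that grows with the spurious dimension.

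**Data Augmentation.** Measure-preserving actions are a standard setting for the theory of augmentation [4]. The closest recent work is that of Tahmasebi, Weber and Jegelka [18]. For a compact group and an $r$-dimensional function space, they show that averaging over a random subset $S$ approximates full averaging with error $O(\sqrt{\log r/|S|})$. We study consistency constraints rather than averaging. We allow all measurable functions and infinite-dimensional groups, and the number of transformations stays two as the error tends to zero.

**Random Generators and Ergodicity.** Two special cases of Theorem 1 are classical. Almost every pair in a compact connected Lie group generates a dense subgroup [2]. Almost every element of an ergodic $\mathbb R^k$-action is ergodic [13]. Both results use the structure of the group, and neither allows composition with arbitrary maps. Pairs and tuples of volume-preserving diffeomorphisms have been studied from the viewpoint of topological genericity and stability [5, 7, 8, 22], using surface topology or hyperbolicity. Our statement concerns almost every member of a prescribed finite-parameter family, and it needs no topology on the input space.

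**Spectral Averaging.** Averaging over a parameter to exclude eigenvectors is a familiar idea in spectral theory [17]. It usually requires a perturbation of definite sign, which the generator of a measure-preserving flow does not have. We replace this sign by the orientation of a triangle. The identity in Lemma 1 is a planar instance of the Lawrence–Varchenko decomposition of a polytope into signed cones [9, 19]. We are not aware of an earlier use of it for this purpose.

## 3 OOD Generalization via Two Transformations

This section states the main results. All proofs are in the appendix.

### 3.1 Invariant Causal Mechanism and Pipelines

We adopt the structural model of [21]:
$$
Y=m(g(X),\eta),\qquad \eta\perp\!\!\!\perp g(X),\qquad \eta\sim F. \tag{1}
$$
The input space $\mathcal X$ and the target space of the causal feature $g$ are standard Borel. All maps are Borel, and predictors take values in a Euclidean space. Let $\mathcal P$ be the set of laws of $(X,Y)$ that satisfy (1) with $g,m,F$ fixed, and let $P_{\rm s}\in\mathcal P$ be the source domain. The noise $\eta$ may be correlated with the non-causal part of $X$.

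For a loss $\mathcal L\ge0$, write $R_Q(h)=\mathbb E_Q\mathcal L(h(X),Y)$ and $\ell(z,w)=\mathbb E\,\mathcal L(z,m(w,\eta))$. The optimal causal predictors are
$$
\mathcal H_{\rm s}=\{\phi\circ g:\ \phi(w)\in\arg\min_z\ell(z,w)\text{ for all }w\}.
$$
We assume that this set is nonempty and that its members have finite source risk.

Fix a reference probability measure $\mu$ on $\mathcal X$. Norms and inner products of functions on $\mathcal X$ refer to $L^2(\mu)$ unless indicated otherwise.

**Definition 1 (Pipeline).** A *conservative CIT* is a bijection $T$ of $\mathcal X$ that preserves $\mu$ and satisfies $g\circ T=g$. A *flow* is a jointly Borel family $(\Phi_t)_{t\in\mathbb R}$ of conservative CITs with $\Phi_{s+t}=\Phi_s\circ\Phi_t$. A *pipeline* is a list of flows $\Phi^1,\dots,\Phi^k$, applied with magnitudes $s_1,\dots,s_k$ as
$$
\Pi(s_1,\dots,s_k)=\Phi^1_{s_1}\circ\cdots\circ\Phi^k_{s_k}.
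$$
It has *depth* $L$ if the list splits into $L$ consecutive layers such that the flows within each layer commute. One can always take $L=k$.

**Definition 2 (Essential Pipeline).** A pipeline is *essential* if every $u\in L^2(\mu)$ satisfying $u\circ\Phi^i_t=u$ a.e. for each $i,t$ is a.e. equal to a function of $g$.

This is the almost-everywhere form of a causal essential set. In the smooth setting it follows from the original definition.

**Proposition 1.** *Suppose that $\mathcal X$ is a smooth manifold, $g$ is a smooth submersion, and the flows are smooth. If $\{\Phi^i_t:i\le k,\ t\in\mathbb R\}$ is a causal essential set in the sense of [21], then the pipeline is essential.*

### 3.2 Generalization via Two Random Draws

Let $S_1,S_2$ be arbitrary conservative CITs. They may be identity maps, discrete operations such as flips, or the outputs of a generative model. For $s=(s_{ij})\in\mathbb R^{k\times2}$, define
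$$
T_j=\Pi(s_{1j},\dots,s_{kj})\circ S_j,\qquad j=1,2. \tag{2}
$$

**Theorem 1.** *Fix any pipeline and any $S_1,S_2$. For Lebesgue-almost every $s$, every measurable $h$ with*
$$
h\circ T_1=h\circ T_2=h\qquad\mu\text{-a.e.}
$$
*is a.e. invariant to each $\Phi^i_t$ and to $S_1,S_2$. In particular, if the pipeline is essential, the functions invariant to $T_1,T_2$ are exactly the functions of $g$, up to null sets.*

The exceptional set does not depend on $h$. The magnitudes can be drawn from any joint density, however concentrated.

A simple case shows the scope of the theorem. Let $S_1,S_2$ be any Borel bijections of the torus $\mathbb T^d$ that preserve Lebesgue measure. Then for almost all $a,b$, the maps $x\mapsto S_1x+a$ and $x\mapsto S_2x+b$ have no common invariant set of intermediate measure. The analogue for one map is false, since $x\mapsto-x+a$ is always an involution.

Let $\mathcal P_\mu$ consist of the laws in $\mathcal P$ whose input marginal has a density with respect to $\mu$.

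**Corollary 1.** *Let the pipeline be essential and let $s$ lie outside the null set of Theorem 1. Suppose that the source input law is equivalent to $\mu$. Then, up to $\mu$-null sets,*
$$
\mathcal H_{\rm s}=\arg\min_h R_{P_{\rm s}}(h)\quad\text{subject to}\quad h(T_jX)=h(X)\ \ P_{\rm s}\text{-a.s.},\ j=1,2. \tag{3}
$$
*Every solution minimizes $\sup_{Q\in\mathcal P_\mu}R_Q(h)$.*

*Suppose only that $P_{\rm s}\in\mathcal P_\mu$ and that $g(X)$ has equivalent laws under $P_{\rm s}$ and $\mu$. Then the same conclusions hold if the constraint is imposed for all finite compositions of $T_1,T_2$.*

The second part covers target domains whose non-causal features never occur in training.

### 3.3 Learning via Approximate Invariance

A penalty enforces invariance only approximately. We measure the failure of invariance to the whole pipeline by
$$
|u|_\Phi=\max_{i\le k}\ \sup_{|t|\le1}\|u\circ\Phi^i_t-u\|.
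$$
Two transformations cannot control this quantity uniformly in $u$. For any two rotations of the circle, Dirichlet's approximation theorem provides nonconstant characters that are almost invariant to both.

However, such functions must change erratically with the draws. The next theorem shows that they cannot stay correlated with a spurious feature fixed in advance. Let the magnitudes $s_{ij}$ be i.i.d. with a density $p$ such that $\sqrt p$ is a Schwartz function, for example a Gaussian density.

**Theorem 2.** *Let the pipeline have $k$ flows and depth $L$, and set $\theta=2^{-L}$. Let $V$ be a square-integrable random element of $L^2(\mu)$, which may depend on $s$ in any way. Put*
$$
N^2=\mathbb E\|V\|^2,\qquad \varepsilon^2=\sum_{j=1}^2\mathbb E\|V\circ T_j-V\|^2 .
$$
*Then*
$$
|\mathbb EV|_\Phi\le C_p\,k^2\,N^{1-\theta}\varepsilon^{\theta}, \tag{4}
$$
*where $C_p$ depends only on $p$.*

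The bound is uniform over the input space, the measure, the flows and $S_1,S_2$. It applies to the output of any learning algorithm that sees $T_1$ and $T_2$.

### 3.4 Learning via Source-to-source Translators

In [21], CITs are also learned by training a CycleGAN for each pair of domains. This improved accuracy, although earlier work [23] had suggested that such translators would help little. We give a model in which the question has an exact answer.

Let $K\ge 2$ domains have input laws $\mu_1,\dots,\mu_K$ on disjoint spaces $\mathcal X_1,\dots,\mathcal X_K$. Disjointness can be arranged by appending the domain label. For $e<e'$, a *translator* is a bijection $S_{ee'}:\mathcal X_e\to\mathcal X_{e'}$ that preserves $g$ and carries $\mu_e$ to $\mu_{e'}$. Preservation of $g$ is assumed, as in [21]. The other two properties are what the CycleGAN loss asks for.

That loss determines a translator only up to a measure-preserving map of the target domain [10]. We model this freedom by setting
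$$
T_{ee'}=\Pi^{e'}(s_{ee'})\circ S_{ee'},
$$
where $\Pi^{e'}$ is an essential pipeline on $(\mathcal X_{e'},\mu_{e'})$ and all the magnitudes have a joint density. Call $h$ *consistent* if $h\circ T_{ee'}=h$ holds $\mu_e$-a.e. for all $e<e'$.

**Theorem 3.** *If $K\ge4$, then almost surely every consistent measurable $h$ equals $\psi\circ g$ a.e., with the same $\psi$ in all domains. For $K\le3$, there is an instance in which this fails for every value of the magnitudes.*

Identification here comes from the disagreement between translators. If $T_{e'e''}\circ T_{ee'}=T_{ee''}$ held for all triples, every function on $\mathcal X_1$ would extend to a consistent predictor, however many domains there were.

### 3.5 Necessity of the Assumptions

**Proposition 2.**

*(a) One draw is not enough. There are an essential pipeline and a source with input law $\mu$ such that, with $S_1=\mathrm{id}$, almost surely no source risk minimizer under the constraint $h\circ T_1=h$ is a function of $g$.*

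*(b) The invariant probability measure cannot be dropped. There are two smooth one-parameter groups of CITs that form a causal essential set and have the following property. Any finite number of draws, with a joint density, almost surely leave invariant a function that is not a.e. a function of $g$ with respect to volume.*

*(c) At depth one, the exponent $\theta=1/2$ in (4) is optimal.*

## 4 Algorithm

The results above justify running RICE with two frozen transformations.

> **Algorithm 1 (RICE with two draws).**
> **Input:** samples $(x_i,y_i)_{i=1}^n$, a pipeline, maps $S_1,S_2$, a class $\mathcal H$, and a constant $\lambda\ge1$.
> 1. Draw $2k$ magnitudes from $p$, independently of each other and of the data. Form $T_1,T_2$ by (2).
> 2. Store $T_1x_i$ and $T_2x_i$ for every $i$.
> 3. Return a minimizer $\hat h\in\mathcal H$ of
> $$\frac1n\sum_{i=1}^n(h(x_i)-y_i)^2+\frac\lambda n\sum_{i=1}^n\max_{j=1,2}\big(h(T_jx_i)-h(x_i)\big)^2 .$$

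We assume that a minimizer exists and is chosen measurably. Let $h^*=\phi\circ g$ with $\phi(w)=\mathbb E\,m(w,\eta)$. We use two conditions.

- **(A1)** The samples are i.i.d. from $P_{\rm s}$ and $|m|\le1$. The source input density $f_{\rm s}$ with respect to $\mu$ satisfies $\kappa^{-1}\le f_{\rm s}\le\kappa$.
- **(A2)** The class $\mathcal H$ contains $h^*$, and its members take values in $[-1,1]$. For some $\alpha\in[1/n,1]$, it has an $\alpha$-net in the supremum norm with at most $e^{n\alpha}$ elements.

For a bounded class that is Lipschitz in $D$ bounded parameters, one can take $\alpha=O(D\log n/n)$.

The spurious signal in the source is $b=f_{\rm s}\cdot(\mathbb E_{P_{\rm s}}[Y\mid X=\cdot\,]-h^*)$. Its largest correlation with a nearly invariant real function is
$$
\delta(t)=\sup\{\langle u,b\rangle:\ \|u\|\le1,\ |u|_\Phi\le t\}.
$$

**Theorem 4.** *Let the pipeline be essential and of depth $L$, let $\theta=2^{-L}$, and assume (A1) and (A2). Then $\delta(t)\to0$ as $t\to0$, and*
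$$
\mathbb E\|\hat h-h^*\|^2\le 64\,\kappa^2\,\delta\big(C_pk^2\lambda^{-\theta/2}\big)^2+C\kappa\lambda\alpha \tag{5}
$$
*for an absolute constant $C$. Suppose in addition that the full pipeline satisfies*
$$
\|u-\mathbb E_\mu[u\mid g]\|\le B\,|u|_\Phi\qquad\text{for all }u\in L^2(\mu). \tag{6}
$$
*Then the choice $\lambda=\alpha^{-1/(1+\theta)}$ gives*
$$
\mathbb E\|\hat h-h^*\|^2\le C'_p\,\kappa^3(1+B^2k^4)\,\alpha^{1/(2^L+1)}, \tag{7}
$$
*where $C'_p$ depends only on $p$.*

By (5), RICE with two draws is consistent whenever $\lambda\to\infty$ and $\lambda\alpha\to0$. This needs no condition such as (6).

These are OOD guarantees. Simultaneously for all $Q\in\mathcal P_\mu$ with input density at most $\kappa'$, the triangle inequality gives
$$
\sqrt{R_Q(\hat h)}\le\sqrt{R_Q(h^*)}+\sqrt{\kappa'}\,\|\hat h-h^*\|,
$$
whatever spurious correlations $Q$ contains.

## 5 A Nonlinear Example

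Let $X=f(w,z)$, where $f$ is any Borel injection, $w$ is the causal feature, and $z\in\mathbb T^d=(\mathbb R/\mathbb Z)^d$ is the style. Under $\mu$, let $z$ be uniform and independent of $w$. In the source domain, $z$ may depend on both $w$ and $\eta$.

Let $\Phi^i_t$ add $t\,a_i$ to $z_i$. Here $a_i$ is any Borel function of $w$ and of the coordinates of $z$ whose index has the opposite parity to $i$, with $|a_i|\ge1$. These are additive coupling layers [6]. They preserve $\mu$, and in general they do not generate a finite-dimensional Lie group. Flows of equal parity commute, so listing the odd ones first gives $k=d$ and $L=2$.

To verify (6), expand $u$ in a Fourier series in $z_i$ with the other coordinates fixed. For each integer $l\ne0$,
$$
\int_0^1|e^{2\pi\mathrm i\,la_it}-1|^2dt=2-\frac{\sin(2\pi la_i)}{\pi la_i}\ge1 .
$$
Thus the mean variance of $u$ in the coordinate $z_i$ is at most $|u|_\Phi^2$. The Efron–Stein inequality, conditionally on $w$, gives (6) with $B=\sqrt d$. In particular, the pipeline is essential.

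Two draws therefore remove all $d$ style coordinates, for every $f$, all such $a_i$, and all $S_1,S_2$. By (7), the mean squared error of RICE is $O(\kappa^3d^5\alpha^{1/5})$.

## 6 Concluding Remarks

For conservative pipelines, an uncountable causal essential set can be replaced by two random transformations. The replacement is exact for all measurable predictors, and it is stable enough to give finite-sample guarantees.

Our analysis covers pipelines of one-parameter groups, so it does not include irreversible operations such as blurring. The random perturbation in Theorem 3 is a model of learned translators, and we have not derived it from GAN training. We also do not know whether the exponent in (4) is optimal for $L\ge2$, or whether the rate in (7) is optimal.

## A Proofs

### A.1 Proof of Theorem 1

We first prove two lemmas. For $z\in\mathbb R^2$ and $\xi\in\mathbb R$, let $\Delta(z,\xi)$ be the open triangle with vertices $z$, $z+\xi e_1$ and $z+\xi e_2$. Its area is $\xi^2/2$, and it is empty when $\xi=0$. Define
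$$
f_1(z)=-\operatorname{sgn}(z_2)\operatorname{sgn}(z_1+z_2),\qquad f_2(z)=-\operatorname{sgn}(z_1)\operatorname{sgn}(z_1+z_2).
$$

**Lemma 1.** *If $z_1$, $z_2$ and $z_1+z_2+\xi$ are nonzero, then*
$$
\sum_{j=1}^2\big[f_j(z+\xi e_j)-f_j(z)\big]=4\cdot\mathbf 1\{0\in\Delta(z,\xi)\}.
$$

*Proof.* The left side equals
$$
-(\operatorname{sgn}z_1+\operatorname{sgn}z_2)\big(\operatorname{sgn}(z_1+z_2+\xi)-\operatorname{sgn}(z_1+z_2)\big).
$$
This is $4$ if the three numbers $-z_1$, $-z_2$, $z_1+z_2+\xi$ are all positive or all negative, and it is $0$ otherwise. The three numbers sum to $\xi$, so they cannot share a sign when $\xi=0$. When $\xi\neq0$, dividing them by $\xi$ gives the barycentric coordinates of the origin in the triangle. ∎

The key point is that the right side is nonnegative for both signs of $\xi$.

Let $\mathsf H$ be a separable complex Hilbert space, $(U_t)$ a strongly continuous unitary group on it, and $G_1,G_2$ unitary operators. By Stone's theorem and the spectral theorem [14, Ch. VIII], we may take $\mathsf H=L^2(\Omega,\nu)$ with $\nu$ finite and $U_t$ equal to multiplication by $e^{\mathrm it\xi(\omega)}$, for a real measurable function $\xi$.

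For $\Psi\in L^2(\mathbb R^2;\mathsf H)=L^2(\mathbb R^2\times\Omega)$, let $\hat\Psi(\sigma,\omega)$ be its unitary Fourier transform in the first variable, with kernel $(2\pi)^{-1}e^{-\mathrm i\sigma\cdot s}$. Define the finite measure
$$
d\rho=|\hat\Psi(\sigma,\omega)|^2\,d\sigma\,d\nu(\omega).
$$

**Lemma 2.** *Let $N^2=\int\|\Psi(s)\|^2ds$ and $\varepsilon^2=\sum_j\int\|G_jU_{s_j}\Psi(s)-\Psi(s)\|^2ds$. Then for every $y\in\mathbb R^2$,*
$$
\rho\{(\sigma,\omega):y\in\Delta(\sigma,\xi(\omega))\}\le N\varepsilon .
$$

*Proof.* Put $\Psi_j(s)=U_{s_j}\Psi(s)$, so that $\hat\Psi_j(\sigma,\omega)=\hat\Psi(\sigma-\xi(\omega)e_j,\omega)$. Let $r(\sigma)=\|\hat\Psi(\sigma)\|_{\mathsf H}$ and $r_j(\sigma)=\|\hat\Psi_j(\sigma)\|_{\mathsf H}$. Under $\rho$, the vertex $\sigma$ has density $r^2$, and the vertex $\sigma+\xi e_j$ has density $r_j^2$.

The operator $G_j$ is an isometry of $\mathsf H$, so
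$$
|r_j(\sigma)-r(\sigma)|\le\|G_j\hat\Psi_j(\sigma)-\hat\Psi(\sigma)\|_{\mathsf H}.
$$
It does not depend on $s$, so it commutes with the Fourier transform. Plancherel's theorem gives $\|r_j-r\|_2\le\varepsilon$ and $\|r_j\|_2=\|r\|_2=N$. By Cauchy–Schwarz, $\|r_j^2-r^2\|_1\le2N\varepsilon$.

Apply Lemma 1 with $z=\sigma-y$. For each $\omega$ the excluded $\sigma$ lie on three lines, so the excluded set is $\rho$-null. Integration gives
$$
4\rho\{y\in\Delta(\sigma,\xi)\}=\sum_{j=1}^2\int f_j(\sigma-y)\big(r_j^2-r^2\big)(\sigma)\,d\sigma\le4N\varepsilon.\qquad∎
$$

We also need a fact about measurability. Let $A_1(s),A_2(s)$ be unitary operators that depend strongly continuously on a Euclidean parameter $s$. Let $P(s)$ be the orthogonal projection onto their common fixed space. By strict convexity of the norm, this is the fixed space of the contraction $(A_1+A_2)/2$. By the mean ergodic theorem [11], $P(s)$ is the strong limit of the Cesàro means of the powers of this contraction. Hence $s\mapsto P(s)u$ is Borel for every $u$. Testing on a countable dense set of $u$ shows that
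$$
\{s:\operatorname{ran}P(s)\subseteq E\}\ \text{ is Borel for every closed subspace }E. \tag{8}
$$

**Restatement of Theorem 1.** *For almost every $s$, invariance to $T_1,T_2$ implies invariance to all flows and to $S_1,S_2$.*

*Proof.* **Step 1: one flow.** In the setting of Lemma 2, take $A_j(s)=G_jU_{s_j}$ for $s\in\mathbb R^2$. Fix $u\in\mathsf H$ and set $\Psi(s)=e^{-|s|^2}P(s)u$. For this function $\varepsilon=0$. Integrating the conclusion of Lemma 2 over $y$ and using Tonelli's theorem gives
$$
\int\tfrac12\,\xi^2\,d\rho=0 .
$$
So $\hat\Psi$ vanishes a.e. on $\mathbb R^2\times\{\xi\ne0\}$, and therefore so does $\Psi$. Thus, for almost every $s$, the vector $P(s)u$ is fixed by every $U_t$. Letting $u$ range over a countable dense set, we obtain:

*For almost every $(s_1,s_2)$, each common fixed vector of $G_1U_{s_1}$ and $G_2U_{s_2}$ is fixed by the whole group $(U_t)$.*

**Step 2: removing the flows one at a time.** Take $\mathsf H=L^2(\mu)$ and $U^i_tu=u\circ\Phi^i_t$. These unitary groups are weakly measurable on a separable space, hence strongly continuous by von Neumann's theorem [14, Ch. VIII]. Let
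$$
T_j^{[i]}=\Phi^{i+1}_{s_{i+1,j}}\circ\cdots\circ\Phi^k_{s_{kj}}\circ S_j,
$$
so that $T_j^{[0]}=T_j$ and $T_j^{[k]}=S_j$. Then
$$
u\circ T_j^{[i-1]}=(U^i_{s_{ij}}u)\circ T_j^{[i]}, \tag{9}
$$
and $T_j^{[i]}$ does not involve $(s_{i1},s_{i2})$.

Fix all other magnitudes and apply Step 1 with $G_ju=u\circ T_j^{[i]}$. By (8) and Fubini's theorem, the following holds for almost every $s$ and all $i$: every $u$ invariant to $T_1^{[i-1]}$ and $T_2^{[i-1]}$ is invariant to the flow $\Phi^i$. By (9), such a $u$ is then invariant to $T_1^{[i]}$ and $T_2^{[i]}$.

Induction on $i$ proves the claim for $u\in L^2(\mu)$. For a general $h$, apply it to the arctangent of each coordinate. The last assertion of the theorem follows from Definition 2 and $g\circ T_j=g$. ∎

### A.2 Proof of Corollary 1

*Proof.* We first show that the constraints imply $h\circ T_j=h$ $\mu$-a.e. This is immediate when the source input law is equivalent to $\mu$.

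In the second case, let $A$ be the set where the source input density is positive. Let $A'=\bigcup_TT(A)$, where $T$ ranges over the finite compositions of $T_1,T_2$, including the identity. We have $T_j(A')\subseteq A'$, and these sets have equal measure. So $\mathbf 1_{A'}$ is invariant to $T_1,T_2$, and by Theorem 1 it is a.e. a function of $g$. Since $A'$ has source probability one, the equivalence of the laws of $g(X)$ gives $\mu(A')=1$. For a.e. $x\in A$ and every $T$, the constraints give $h(T_jTx)=h(x)=h(Tx)$. Hence $h\circ T_j=h$ a.e. on $A'$, as required.

By Theorem 1, the feasible predictors are therefore exactly those a.e. equal to some $\psi\circ g$. Since $\eta$ is independent of $g(X)$, their source risk is $\mathbb E_{P_{\rm s}}\ell(\psi(g(X)),g(X))$. This is minimal exactly when $\psi(w)$ minimizes $\ell(\cdot,w)$ for almost every $w$, which proves (3).

For minimax optimality we follow [21]. Given $Q\in\mathcal P_\mu$, let $Q'\in\mathcal P_\mu$ have the same input law, with $\eta$ independent of $X$. For every $h$ and every $\phi\circ g\in\mathcal H_{\rm s}$,
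$$
R_{Q'}(h)=\mathbb E_Q\,\ell(h(X),g(X))\ge R_Q(\phi\circ g).
$$
Taking suprema completes the proof. ∎

### A.3 Proof of Theorem 2

We keep the Hilbert space notation of Lemma 2.

**Lemma 3.** *Let $s_1,s_2$ be i.i.d. with density $p$, and let $V=V(s_1,s_2)\in\mathsf H$. Put $N^2=\mathbb E\|V\|^2<\infty$ and $\varepsilon^2=\sum_j\mathbb E\|G_jU_{s_j}V-V\|^2$. There is a constant $c$, depending only on $p$, such that for $|t|\le1$ and $j=1,2$,*
$$
\|(U_t-I)\mathbb EV\|\le c\sqrt{N\varepsilon},\qquad\|\mathbb E[(U_{s_j}-I)V]\|\le c\sqrt{N\varepsilon}.
$$

*Proof.* Let $q(s)=\sqrt{p(s_1)p(s_2)}$ and $\Psi=qV$. The quantities $N,\varepsilon$ then agree with those in Lemma 2. The function $a=\overline{\hat q}$ is Schwartz, and Parseval's identity gives
$$
(\mathbb EV)(\omega)=\int a(\sigma)\hat\Psi(\sigma,\omega)\,d\sigma,\qquad
(\mathbb E[U_{s_j}V])(\omega)=\int a(\sigma+\xi e_j)\hat\Psi(\sigma,\omega)\,d\sigma .
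$$
So both vectors to be bounded have the form $\omega\mapsto\int\chi(\sigma,\xi(\omega))\hat\Psi(\sigma,\omega)\,d\sigma$, where
$$
\chi=(e^{\mathrm it\xi}-1)a(\sigma)\qquad\text{or}\qquad\chi=a(\sigma+\xi e_j)-a(\sigma).
$$
In both cases $\chi=0$ when $\xi=0$.

Define $\tau(\sigma,\xi)=\int_{\Delta(\sigma,\xi)}(1+|y|)^{-3}dy$. The weight $(1+|y|)^{-3}$ has integral $\pi$ over the plane, so Lemma 2 yields
$$
\int\tau\,d\rho\le\pi N\varepsilon. \tag{10}
$$
Shrink the triangle toward one of its vertices $v$ until its legs have length $\min(|\xi|,1)$. The smaller triangle lies within distance $\sqrt2$ of $v$. Hence, for an absolute constant $c_1>0$,
$$
\tau(\sigma,\xi)\ge c_1\min(\xi^2,1)\,(1+|v|)^{-3}\qquad\text{for each vertex }v. \tag{11}
$$

We claim that $\int|\chi|^2/\tau\,d\sigma\le c_2$ for all $\xi\ne0$, with $c_2$ depending only on $p$. There are three cases.

- For the first kernel, use $|e^{\mathrm it\xi}-1|^2\le4\min(\xi^2,1)$ and (11) with $v=\sigma$.
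- For the second kernel with $|\xi|\le1$, use $|\chi|\le|\xi|\sup_{|x-\sigma|\le1}|\nabla a(x)|$ and (11) with $v=\sigma$.
- For the second kernel with $|\xi|>1$, use $|\chi|^2\le2|a(\sigma+\xi e_j)|^2+2|a(\sigma)|^2$. Apply (11) with $v=\sigma+\xi e_j$ to the first term and with $v=\sigma$ to the second.

In each case the rapid decay of $a$ and $\nabla a$ bounds the integral uniformly in $\xi$. By Cauchy–Schwarz,
$$
\Big|\int\chi\hat\Psi\,d\sigma\Big|^2\le c_2\int\tau|\hat\Psi|^2d\sigma .
$$
Integrate over $\omega$ and apply (10). ∎

**Restatement of Theorem 2.** *For a pipeline of depth $L$, we have $|\mathbb EV|_\Phi\le C_pk^2N^{1-\theta}\varepsilon^\theta$ with $\theta=2^{-L}$.*

*Proof.* Replacing $V$ by $\mathbb E[V\mid s]$ keeps its mean and does not increase $N$ or $\varepsilon$. So we may assume that $V$ is a function of $s$. We may also assume $N>0$. Since composition with $T_j$ is an isometry, $\varepsilon\le2\sqrt2N$, and hence $\varepsilon\le2\sqrt{N\varepsilon}$.

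**Step 1: one layer.** Suppose that $L=1$. Write $G_ju=u\circ S_j$ and $M_j=\prod_iU^i_{s_{ij}}$, so that $u\circ T_j=G_jM_ju$. Let $\mathbb E_i$ denote expectation over $(s_{i1},s_{i2})$ alone. Because the flows commute,
$$
G_jM_j=\Big(G_j\prod_{l\ne i}U^l_{s_{lj}}\Big)U^i_{s_{ij}}.
$$
Thus Lemma 3 applies to flow $i$, conditionally on all other magnitudes. Averaging over those magnitudes with the Jensen and Cauchy–Schwarz inequalities gives, for $|t|\le 1$,
$$
\|(U^i_t-I)\mathbb EV\|\le c\sqrt{N\varepsilon},\qquad\mathbb E\big\|\mathbb E_i[(U^i_{s_{ij}}-I)V]\big\|\le c\sqrt{N\varepsilon}.
$$

Now use the telescoping identity
$$
M_j-I=\sum_i\Big(\prod_{l>i}U^l_{s_{lj}}\Big)(U^i_{s_{ij}}-I).
$$
The prefactor in term $i$ is unitary and does not involve $(s_{i1},s_{i2})$. Hence $\|\mathbb E[M_jV]-\mathbb EV\|\le kc\sqrt{N\varepsilon}$. Jensen's inequality also gives $\|G_j\mathbb E[M_jV]-\mathbb EV\|\le\varepsilon$. Together these imply $\|G_j\mathbb EV-\mathbb EV\|\le(2+kc)\sqrt{N\varepsilon}$. With $\Lambda=2(2+kc)^2$, we have shown
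$$
\sum_j\|(\mathbb EV)\circ S_j-\mathbb EV\|^2\le\Lambda N\varepsilon,\qquad\|(U^i_t-I)\mathbb EV\|^2\le\Lambda N\varepsilon. \tag{12}
$$

**Step 2: iteration.** For general $L$, let $V_l$ be the average of $V$ over the magnitudes in the first $l$ layers. Let $T_j^{(l)}$ be $T_j$ with those layers deleted, and put
$$
\varepsilon_l^2=\sum_j\mathbb E\|V_l\circ T_j^{(l)}-V_l\|^2 .
$$
Then $\varepsilon_0=\varepsilon$ and $\mathbb E\|V_l\|^2\le N^2$.

Condition on the layers after $l$. Apply (12) to $V_{l-1}$ and layer $l$, with $T_j^{(l)}$ in place of $S_j$. Averaging as before gives
$$
\varepsilon_l^2\le\Lambda N\varepsilon_{l-1},\qquad\|(U^i_t-I)\mathbb EV\|^2\le\Lambda N\varepsilon_{l-1}\quad\text{for }i\text{ in layer }l.
$$
Set $x=\varepsilon/(\Lambda N)\le1$. By induction, $\varepsilon_l\le\Lambda Nx^{2^{-l}}$. For $i$ in layer $l$ and $|t|\le1$, it follows that
$$
\|(U^i_t-I)\mathbb EV\|\le\Lambda Nx^{2^{-l}}\le\Lambda Nx^\theta\le\Lambda N^{1-\theta}\varepsilon^\theta .
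$$
Finally, $\Lambda\le2(2+c)^2k^2$. ∎

### A.4 Proof of Theorem 3

**Restatement of Theorem 3.** *Pairwise translators almost surely identify the functions of $g$ when $K\ge4$, and can always fail to do so when $K\le3$.*

*Proof.* Let $K\ge4$. For $j=1,2$, follow the loop of domains $K\to3\to j\to K$. This gives the map
$$
T_{jK}\circ T_{j3}^{-1}\circ T_{3K}^{-1}=\Pi^K(s_{jK})\circ\tilde S_j,\qquad\tilde S_j=S_{jK}\circ T_{j3}^{-1}\circ T_{3K}^{-1}.
$$
Each $\tilde S_j$ is a conservative CIT of $(\mathcal X_K,\mu_K)$ and involves neither $s_{1K}$ nor $s_{2K}$. A consistent $h$ is invariant to both loops.

Apply Theorem 1 with the other magnitudes fixed, and then use (8) and Fubini's theorem. Almost surely, every consistent $h$ equals some $\psi\circ g$ a.e. on $\mathcal X_K$. On any other domain, $h=h\circ T_{eK}=\psi\circ g$ a.e.

For $K=3$, take $\mathcal X_e=\{e\}\times[0,1]\times\mathbb S^2$ with the uniform law, and $g(e,w,z)=w$. Let $S_{ee'}$ change only the label. Let each pipeline consist of the rotations of $z$ about two coordinate axes. These generate $SO(3)$, so the pipeline is essential.

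Each $T_{ee'}$ acts on $z$ by a rotation $R_{ee'}$. The rotation $R_{13}^{-1}R_{23}R_{12}$ fixes a unit vector $v_1$. Put $v_2=R_{12}v_1$ and $v_3=R_{13}v_1=R_{23}v_2$. Then $h(e,w,z)=v_e\cdot z$ is consistent and is not a.e. a function of $g$. Deleting the third domain gives the case $K=2$. ∎

### A.5 Proof of Theorem 4

**Restatement of Theorem 4.** *Under (A1) and (A2), $\delta(t)\to0$ and (5) holds. Under (6), the bound (7) also holds.*

*Proof.* **Step 1: the modulus.** Since $\mathbb E_{P_{\rm s}}[Y\mid g(X)]=h^*(X)$, the function $b$ is orthogonal in $L^2(\mu)$ to all functions of $g$. Also $\|b\|^2\le4\kappa$.

Suppose that $\|u_n\|\le1$ and $|u_n|_\Phi\to0$. Every weak limit point of $(u_n)$ is invariant to all flows, so it is a function of $g$. By weak compactness, $\langle u_n,b\rangle\to0$. This proves $\delta(t)\to0$. Under (6), the orthogonality gives
$$
\delta(t)\le2\sqrt\kappa\,Bt. \tag{13}
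$$

**Step 2: the sampling error.** Below, $C$ denotes absolute constants. Condition on the magnitudes. Write $P$ and $P_n$ for source and empirical expectations, and define
$$
u_h=h-h^*,\qquad l_h=(h(X)-Y)^2-(h^*(X)-Y)^2,\qquad d_h=\max_j\big(h(T_jX)-h(X)\big)^2 .
$$
Then $Pl_h=Pu_h^2-2\langle u_h,b\rangle$. Moreover $|l_h|\le4$, $Pl_h^2\le16Pu_h^2$, $0\le d_h\le4$ and $Pd_h^2\le4Pd_h$.

Apply Bernstein's inequality [12] and a union bound over the net in (A2). For every $x>0$, with probability at least $1-2e^{-x}$, all $h$ in the net satisfy
$$
(P-P_n)l_h\le\tfrac12Pu_h^2+C(\alpha+x/n),\qquad(P-P_n)d_h\le\tfrac12Pd_h+C(\alpha+x/n).
$$
Every term changes by $O(\alpha)$ when $h$ changes by $\alpha$ in the supremum norm. So these bounds extend to all of $\mathcal H$.

Because $d_{h^*}=0$, the definition of $\hat h$ gives $P_n(l_{\hat h}+\lambda d_{\hat h})\le0$. Put $V=\hat h-h^*$. On the event above,
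$$
PV^2+\lambda Pd_{\hat h}\le4\langle V,b\rangle+C\lambda(\alpha+x/n).
$$
Integrating this tail bound and averaging over the magnitudes gives
$$
\mathbb E\big[PV^2+\lambda Pd_{\hat h}\big]\le4\langle\mathbb EV,b\rangle+C\lambda\alpha .
$$
Let $N,\varepsilon$ be as in Theorem 2, and set $M^2=N^2+\lambda\varepsilon^2$. By (A1), $N^2\le\kappa\,\mathbb E PV^2$ and $\varepsilon^2\le2\kappa\,\mathbb E Pd_{\hat h}$. Therefore
$$
M^2\le8\kappa\langle\mathbb EV,b\rangle+C\kappa\lambda\alpha. \tag{14}
$$

**Step 3: the spurious correlation.** We have $\|\mathbb EV\|\le M$, and Theorem 2 gives $|\mathbb EV|_\Phi\le C_pk^2\lambda^{-\theta/2}M$. Hence
$$
\langle\mathbb EV,b\rangle\le M\delta,\qquad\text{where }\delta=\delta(C_pk^2\lambda^{-\theta/2}).
$$
Insert this in (14) and use $8\kappa M\delta\le M^2/2+32\kappa^2\delta^2$. Since $N\le M$, this proves (5).

For $\lambda=\alpha^{-1/(1+\theta)}$, we have $\lambda^{-\theta}=\lambda\alpha=\alpha^{1/(2^L+1)}$. So (7) follows from (5) and (13). ∎

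### A.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We use a standard accessibility argument. Let $u\in L^2(\mu)$ be a Borel function that is a.e. invariant to each $\Phi^i_t$. For a finite word $I=(i_1,\dots,i_r)$, define
$$
E_{I,x}(t)=\Phi^{i_1}_{t_1}\circ\cdots\circ\Phi^{i_r}_{t_r}(x),\qquad t\in\mathbb R^r .
$$
By Fubini's theorem, there is a set $A$ of full $\mu$-measure such that, for all $x\in A$ and all $I$, we have $u(E_{I,x}(t))=u(x)$ for almost every $t$.

Fix $x\in A$ and any point $z$ of the manifold $\mathcal M=g^{-1}(g(x))$. The images of the countably many smooth maps $E_{I,x}$ cover $\mathcal M$. By Sard's theorem, one of them is a submersion into $\mathcal M$ at some point. Compose it with flows that carry the image of this point to $z$. We obtain a word whose map is a submersion at a preimage of $z$. By the local form of a submersion, $u=u(x)$ at volume-almost every point of a neighborhood of $z$ in $\mathcal M$.

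Using the same $z$ for two points $x,x'\in A\cap\mathcal M$ gives $u(x)=u(x')$. Now let $X,X'\sim\mu$ be conditionally i.i.d. given their common value of $g$. Then $u(X)=u(X')$ almost surely. So $u$ has zero conditional variance given $g$. ∎

*Proof of Proposition 2.* **(a)** Let $X=(w,z)$ be uniform on $[0,1]\times\mathbb S^2$, with $g(X)=w$. Let $Y=w+\eta$, with $\eta=z_3$ in the source, and use the squared loss. The best function of $g$ has source risk $1/3$.

Let $T_1$ act on $z$ by $R_3(s)R_2(t)$, where $R_i$ is rotation about the $i$-th axis. This pipeline is essential. Let $v$ be a unit vector fixed by the rotation. If $v_3=0$, then $R_2(t)v=R_3(-s)v$ has third coordinate zero, so $v_1\sin t=0$. This forces either $\sin t=0$, or $v=\pm e_2$ and $s\in2\pi\mathbb Z$. Thus $v_3\ne0$ almost surely.

The predictor $w+v_3\,(v\cdot z)$ is invariant to $T_1$, and its source risk is $(1-v_3^2)/3<1/3$.

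**(b)** Let $\mathcal X=(0,\infty)\times SL_2(\mathbb R)$ and $g(w,Z)=w$. At time $t$, the two groups multiply $Z$ on the left by $A(wt)$ and $B(wt)$, where
$$
A(c)=\begin{pmatrix}1&c\\0&1\end{pmatrix},\qquad B(c)=\begin{pmatrix}1&0\\c&1\end{pmatrix}.
$$
These matrices generate $SL_2(\mathbb R)$, so the two groups form a causal essential set.

Consider $r$ draws, acting by $A(wa_j)B(wb_j)$ for $j\le r$. Almost surely, there is $w_0$ such that for $w>w_0$ all of the numbers
$$
wa_i,\qquad wb_i,\qquad w(a_i-a_j),\qquad w(b_i-b_j)\qquad(i\ne j)
$$
have modulus at least $3$. Every nonempty reduced word in the draws and their inverses is then an alternating product of matrices $A(c)$ and $B(c)$ with $|c|\ge3$.

We use the ping-pong argument. For $|c|\ge3$, the matrix $A(c)$ maps the cone $\{|y|\ge|x|\}$ into $\{|x|\ge|y|\}$ and at least doubles the supremum norm there. The matrix $B(c)$ does the same with the cones exchanged. So each such word has operator norm at least $2$.

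Choose a neighborhood $O$ of the identity such that $Z'Z^{-1}$ has operator norm less than $2$ for all $Z,Z'\in O$. Choose disjoint nonempty open sets $O_1,O_2\subset O$. The union of the images of $(w_0,\infty)\times O_1$ under the group generated by the draws is open and invariant. It is disjoint from $(w_0,\infty)\times O_2$. Its indicator is therefore not a.e. a function of $w$.

**(c)** Let $\mu$ be the standard complex Gaussian measure on $\mathbb C^3$, and let $g$ be constant. The linear functions form a copy of $\mathbb C^3$ in $L^2(\mu)$, with orthonormal basis $e_0,e_1,e_2$. Every unitary matrix acts on this copy as composition with a $\mu$-preserving linear map.

Take the single flow that acts by $U_t=\operatorname{diag}(e^{\mathrm it},1,1)$. For small $\gamma>0$, let $S_j$ act by the rotation
$$
e_0\mapsto\cos\gamma\,e_0-\sin\gamma\,e_j,\qquad e_j\mapsto\sin\gamma\,e_0+\cos\gamma\,e_j,
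$$
which fixes the remaining basis vector. Set
$$
V=\gamma e_0+(1-e^{\mathrm is_1})e_1+(1-e^{\mathrm is_2})e_2 .
$$
Direct expansion gives $V\circ T_j-V=O(\gamma^2)$ uniformly in $s$. Hence $N\asymp1$ and $\varepsilon=O(\gamma^2)$, while $|\mathbb EV|_\Phi=|e^{\mathrm i}-1|\,\gamma$. Letting $\gamma\to0$ rules out every exponent larger than $1/2$ in (4). ∎
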